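# A Near-Optimal Fano Inequality for Membership Inference Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference attack tries to determine which records were used to train a model. Jha et al. bounded the probability that such an attack makes more than α errors in terms of mutual information, and asked how tight their bound is. We prove a new inequality that uses the whole sampling distribution of the training set. For independently sampled records, it determines the information an attack needs to within O(log N) nats, where N is the population size. The gap is an absolute constant for equal sampling rates. For arbitrary rates, it stays bounded whenever the attack must beat blind guessing on a fixed fraction of the records. These guarantees are non-asymptotic and hold at every error probability. We also obtain a constant gap for a class of dependent sampling schemes.

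## 1 Introduction

Trained models can reveal which records they were trained on [1, 2]. A guarantee against such membership inference attacks (MIA) should cover every possible attacker. Jha et al. [3] gave one by extending Fano's inequality.

Their bound sees the sampling distribution only through its entropy, and this can cost a great deal. Suppose each of N records is used with probability 0.1 and the model leaks 0.05N bits. For large N, their bound says that an attack makes more than 0.05N errors with probability at least about 0.186. The optimal value is about 0.726.

Rate-distortion theory gives better estimates. The sharpest explicit one we know for this problem is due to Kostina, Polyanskiy and Verdú [4]. It is an asymptotic expansion with an O(log N) remainder, for identically distributed records and a fixed error fraction below that of blind guessing.

Our contributions are as follows.

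- We prove an explicit Fano inequality that holds for every sampling distribution (Theorem 1).
- We prove it nearly optimal for every independent sampling scheme (Theorem 2). The rates may be unequal and may depend on N, and the threshold may lie on either side of blind guessing.
- We obtain an explicit constant gap for dependent memberships that contain independent noise (Theorem 3).

For independent bits with a common rate, these results reduce the remainder in [4] to O(1) (Example 1). In Example 2 they show that order √N nats are necessary, where the earlier explicit bounds give only O(1).

## 2 Result Summary

**MIA Attacker Model:** The training set D is a random subset of a fixed population of N records. Its membership vector $X\in\{0,1\}^N$ has law $P$. The attacker sees the model's outputs or activations $Y$ and returns $A\in\{0,1\}^N$, so $X\to Y\to A$ is a Markov chain. Since D and X determine each other, $H(D)=H(X)$ and $I(D;Y)=I(X;Y)$.

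Fix an integer $1\le\alpha\le N$. (Erokhin [5] solved the case $\alpha=0$.) Let $B(a)$ be the Hamming ball of radius α about $a$, let $V$ be its size, and put
$$p_\alpha=\Pr(X\notin B(A)).$$
Logarithms are natural, $h$ is the binary entropy, and $|x|$ is the Hamming weight. The letter $C$ denotes absolute constants.

**Susceptibility of a Model:** Define
$$\mathcal I(p)=\inf\{I(X;Y):\text{ some attack on }Y\text{ has }p_\alpha\le p\}.$$
This function describes the best possible inequality in terms of $P$ and $I(X;Y)$. The theorem of [3] states that
$$p_\alpha\ge\frac{H(X)-I(X;Y)-\log2-\log V}{N\log 2-\log V}.\tag{1}$$

**Key Observation:** Inequality (1) gives every point of a ball the same weight $1/V$. Any weight whose sum over each ball is at most one can be used in its place.

To construct a better weight, take $q_1,\dots,q_N\in(0,1/2]$. For $0<\delta<1/2$ put
$$\rho=\frac{\delta}{1-\delta},\qquad m(\delta)=\#\{i:q_i>\delta\},\qquad t(\delta)=\sum_i\min(q_i,\delta).$$
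Call record $i$ *active* at level δ if $q_i>\delta$. Define
$$f_\delta(x)=\rho^{\alpha}(1-\delta)^{m(\delta)}\prod_{i:\,q_i\le\delta}(q_i/\rho)^{x_i}(1-q_i)^{1-x_i},$$
$$\nu(\delta)=(m(\delta)+1)(1-\rho),\qquad F(x)=\int_0^{1/2}\nu(\delta)f_\delta(x)\,d\delta,$$
$$\ell(x)=\log\Big(1+\frac{F(x)}{P(x)}\Big).\tag{2}$$

**Improved Fano Inequality:** Every attack satisfies
$$p_\alpha\ge\sup_{\eta>0}\frac{\mathbb E\min\{\ell(X),\eta\}-I(X;Y)-\log3}{\eta}.$$

**Tightness:** For a function $\psi$ of $X$ and $p\in[0,1]$, write
$$L_\psi(p)=\sup_{\eta\ge0}\big\{\mathbb E\min(\psi,\eta)-p\eta\big\}.$$
Suppose the $X_i$ are independent with $\Pr(X_i=1)=q_i$. Requiring $q_i\le1/2$ costs nothing, since the two labels of a record can be exchanged in both $X$ and $A$. Put
$$\gamma(\delta)=\frac{t(\delta)}{\delta\,m(\delta)},\qquad \Gamma=\sup_{0<\delta<\max_i q_i}\gamma(\delta),\qquad \Delta=\Big(\sum_iq_i-\alpha\Big)_+ .$$
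We have $1\le\Gamma\le N$, with $\Gamma=1$ for equal rates. The number Δ is the margin by which α lies below the expected error of blind guessing. Then, for all $p$,
$$L_\ell(p)-\log3\;\le\;\mathcal I(p)\;\le\;L_\ell(p)+C+2\log\min\{\Gamma,(N/\Delta)^2\},\tag{3}$$
where $N/0=\infty$.

## 3 Theoretical Bounds on MIA Success using a Weighted Fano Inequality

### 3.1 Fano's Inequality

We start from a weighted form of Fano's inequality. It is an instance of the standard dual bound of rate-distortion theory [6].

**Lemma 1.** *Suppose that $\mathbb E[e^{\psi(X)};X\in B(a)]\le\kappa$ for every $a$, and that $\mathbb Ee^{\psi(X)}\le e^\eta$. Then*
$$I(X;Y)\ge\mathbb E\psi(X)-\eta p_\alpha-\log(\kappa+1).$$

*Proof.* Let $\chi(x,a)=\psi(x)-\eta\mathbf 1\{x\notin B(a)\}$. For each $a$ we have $\sum_xP(x)e^{\chi(x,a)}\le\kappa+1$. The Donsker–Varadhan inequality states that
$$\mathrm{KL}(\mu\|\mu')\ge\mathbb E_\mu\chi-\log\mathbb E_{\mu'}e^\chi .$$
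Apply it with $\mu=P_{XA}$ and $\mu'=P_X\otimes P_A$, and use $I(X;Y)\ge I(X;A)$. ∎

Write $\ell_0(x)=-\log(VP(x))$. The choice $\psi=\ell_0$, $\kappa=1$, $e^\eta=2^N/V$ gives exactly (1).

### 3.2 A Sharper Extension to MIA Success

Put $k_\delta(j)=\rho^{\alpha-j}\mathbf 1\{j\le\alpha\}$. The density ν can have total mass of order N. Even so, $F$ is a valid weight.

**Lemma 2.** *For every $a$, $\sum_{x\in B(a)}F(x)\le1$.*

*Proof.* With $z=x\oplus a$, we can write $f_\delta(x)=\rho^{\alpha-|z|}\prod_iW_i(z_i)$, where
$$(W_i(0),W_i(1))=\begin{cases}(1-\delta,\ \delta)&q_i>\delta,\\(1-q_i,\ q_i)&q_i\le\delta,\ a_i=0,\\(q_i/\rho,\ (1-q_i)\rho)&q_i\le\delta,\ a_i=1.\end{cases}\tag{4}$$
Each pair sums to at most one. In the third case, the sum is convex in ρ and equals one at both $\rho=q_i/(1-q_i)$ and $\rho=1$.

The ratio $\pi_i(\delta)=W_i(1)/(W_i(0)+W_i(1))$ is continuous and nondecreasing in δ. Let $S$ be a sum of independent Bernoulli$(\pi_i)$ variables. Then
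$$\sum_{x\in B(a)}f_\delta(x)\le\mathbb Ek_\delta(S).\tag{5}$$

Let $S^+$ be $S$ plus one more independent Bernoulli(δ) variable. Define
$$G_\rho(j)=(1-\rho^{\alpha+1-j})_+,\qquad \Psi(\delta)=\mathbb E\,G_\rho(S^+)\in[0,1].$$
The function $G_\rho(j)$ is nonincreasing in both ρ and $j$, and
$$G_\rho(j)-G_\rho(j+1)=(1-\rho)k_\delta(j).$$

The function Ψ is continuous and piecewise smooth. When we differentiate it, the contributions of ρ and of each Bernoulli parameter are all nonpositive. The active records and the extra variable give $m+1$ summands with parameter δ. Deleting any one of these leaves a copy of $S$. Hence
$$-\Psi'(\delta)\ge(m+1)(1-\rho)\,\mathbb Ek_\delta(S).$$
Integrating over $(0,1/2)$ and using (5) proves the lemma. ∎

**Theorem 1.** *For every law $P$, every $q\in(0,1/2]^N$, every attack and every $\eta>0$,*
$$p_\alpha\ge\frac{\mathbb E\min\{\ell(X),\eta\}-I(X;Y)-\log3}{\eta}.$$
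*Consequently $\mathcal I(p)\ge L_\ell(p)-\log3$.*

*Proof.* By Lemma 2,
$$\mathbb E[e^{\ell(X)};X\in B(a)]\le\sum_{x\in B(a)}(P(x)+F(x))\le2.$$
Apply Lemma 1 with $\psi=\min(\ell,\eta)$ and $\kappa=2$. ∎

### 3.3 Tightness for Independent Memberships

We first reduce tightness to finding one good distribution of guesses, using the channel of [4, 7]. We then establish two lemmas on a random walk and use them to construct that distribution.

**Lemma 3.** *For every law $Q$ on $\{0,1\}^N$, every ψ and every $p$,*
$$\mathcal I(p)\le L_\psi(p)+\mathbb E\log^+\frac1{Q(B(X))\,e^{\psi(X)}}.$$

*Proof.* We may assume the last term is finite. Linear programming duality gives
$$L_\psi(p)=\min\{\mathbb E[\phi(X)\psi(X)]:0\le\phi\le1,\ \mathbb E\phi(X)\ge1-p\}.$$
Take a minimizer φ. Given $X=x$, draw $Y$ from $Q(\cdot\mid B(x))$ with probability $\phi(x)$, and from $Q$ otherwise. The attack $A=Y$ has $p_\alpha\le p$. By convexity of relative entropy,
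$$I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q)\le\mathbb E\Big[\phi(X)\log\frac1{Q(B(X))}\Big].$$
Subtracting $\mathbb E[\phi\psi]$ and using $0\le\phi\le1$ gives the claim. ∎

For the rest of this subsection, $P=\bigotimes_i\mathrm{Bernoulli}(q_i)$ and $q_1=\max_iq_i$. If $H(X)\le1$, releasing $Y=X$ proves the upper bound in (3), because $L_\ell\ge0$. So assume $H(X)>1$.

Write $u=1-2\delta$. Choose $\delta_*\in(0,q_1)$ with $\sum_i(h(q_i)-h(\delta_*))_+=1$. Since $\log2-h(\delta)\le u^2$, we have
$$mu^2\ge1\quad\text{on }[0,\delta_*].\tag{6}$$

**The random walk.** Treat $\delta\in[0,\delta_*]$ as time, and start from $Z(0)=0\in\{0,1\}^N$. Each coordinate flips independently at rate $1/u$ while it is active, and is frozen afterwards. Then $Z_i(\delta)$ is Bernoulli$(\min(q_i,\delta))$, so $S_\delta=|Z(\delta)|$ has mean $t(\delta)$. Let
$$Q_\delta=\bigotimes_i\mathrm{Bernoulli}\big((q_i-\delta)_+/u\big).$$
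Draw $A_*\sim Q_{\delta_*}$ independently of the walk and put $X=Z(\delta_*)\oplus A_*$. Then $X\sim P$.

The vector $A_\delta=X\oplus Z(\delta)$ has independent coordinates and is independent of $Z(\delta)$, so its law is $Q_\delta$. It vanishes on the inactive coordinates. Therefore (4) gives
$$\Pr(X=x,A_\delta=a)=Q_\delta(a)f_\delta(x)\rho^{|x\oplus a|-\alpha}.\tag{7}$$
Put $J_\delta=f_\delta(X)/P(X)$. Multiplying (7) by $k_\delta(|x\oplus a|)$ and summing over $a$ yields
$$Q_\delta(B(X))=\mathbb E\big[k_\delta(S_\delta)/J_\delta\,\big|\,X\big].\tag{8}$$

Let $K_\delta$ count the active coordinates of $Z(\delta)$ that equal one, and put
$$U_\delta=\frac{m-2K_\delta}{mu}.$$
Let $\mathcal G_\delta$ be generated by $(S_s)_{s\le\delta}$ and the values of the coordinates frozen by time δ.

**Lemma 4.** *With respect to $(\mathcal G_\delta)$ on $[0,\delta_*]$:*

*(a) $U$ is a martingale, $\mathbb E\sup mu^2(1-U)^4\le C$, and $\mathbb E\sup U^2\le C$.*

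*(b) $S_\delta-\int_0^\delta mU$ is a martingale with predictable quadratic variation $\int_0^\delta m/u$.*

*Proof.* Put $\xi_i=1-2Z_i$. Coordinate 1 is active throughout, and $\xi_1/u$ is a martingale in the natural filtration of the walk. Permuting the coordinates active at δ preserves both the law of the path up to δ and the generators of $\mathcal G_\delta$. Therefore
$$U_\delta=\mathbb E[\xi_1(\delta)/u(\delta)\mid\mathcal G_\delta]=\mathbb E[\xi_1(\delta_*)/u(\delta_*)\mid\mathcal G_\delta],$$
so $U$ is a martingale. Its paths are right-continuous.

Next, $U_\delta-1=(mu)^{-1}\sum_{i\text{ active}}(\xi_i-u)$, and the summands are independent, centered and bounded. Thus $\mathbb E(1-U_\delta)^4\le C/(mu^2)^2$. The function $mu^2$ is nonincreasing. On the interval where $2^j\le mu^2<2^{j+1}$, Doob's $L^4$ inequality gives
$$\mathbb E\sup mu^2(1-U)^4\le C2^{-j}.$$
By (6) only $j\ge0$ occurs, and summing gives the first bound in (a). The second follows from the first and (6).

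For (b), $S$ increases by one at rate $(m-K)/u$ and decreases by one at rate $K/u$. Both rates are $\mathcal G$-adapted. Their difference is $mU$ and their sum is $m/u$. ∎

**Stopping near the boundary of the ball.** Let $\lambda=\log(1/\rho)$ and $g(\delta)=\lfloor1/\lambda\rfloor$, with $g(0)=0$. From $2u\le\lambda\le2u/(1-u)$ and $g\ge0$ we get
$$g\le\frac1{2u},\qquad g+1\ge\frac1{3u}.\tag{9}$$
Define
$$\Omega=\{S_{\delta_*}>\alpha\},\qquad\sigma=\inf\{\delta:S_\delta+g(\delta)\ge\alpha\},\qquad\tau=\inf\{\delta>\sigma:|S_\delta-S_\sigma|>g(\sigma)\}.$$
The process $S+g$ starts at zero and almost surely has only unit jumps. So on Ω we have $0<\sigma<\tau\le\delta_*$ and $S_\sigma=\alpha-g(\sigma)$.

A subscript σ means evaluation at σ. Put
$$T=t(\sigma),\qquad\Theta=1+\frac{|T-\alpha|}{\sqrt\alpha},\qquad\Lambda=m_\sigma u_\sigma(\tau-\sigma),$$
$$M_\delta=\sum_{i:\,q_i\le\delta}(X_i-q_i),\qquad M^*=\sup\{|M_\delta|:\delta\le\delta_*,\ t(\delta)\le2T\}.$$
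If $\sigma\le1/4$, then $u_\sigma\ge1/2$. Otherwise $m_\sigma\le4T$, and (6) applies. In both cases
$$1/u_\sigma\le2\sqrt{\max(1,T)}.\tag{10}$$

**Lemma 5.** *Each of the following is at most $C$:*
$$\text{(i) }\mathbb E[\Theta^2;\Omega],\quad\text{(ii) }\mathbb E[\log^+(\alpha/T);\Omega],\quad\text{(iii) }\mathbb E[M^*/\sqrt\alpha;\Omega],\quad\text{(iv) }\mathbb E[\log^+(1/\Lambda);\Omega].$$

*Proof.* (i) Let $z\ge0$. If Ω holds and $T>\alpha+z$, then $S_\delta<\alpha$ at the deterministic time when $t(\delta)=\alpha+z$. The Chernoff bound gives
$$\Pr(\Omega,\ T>\alpha+z)\le\exp\Big(-\frac{z^2}{2(\alpha+z)}\Big).\tag{11}$$
Since $\alpha\ge1$, this implies $\mathbb E[(T-\alpha)_+^2;\Omega]\le C\alpha$.

For the other tail, let $\delta_1$ be the largest $\delta\le\delta_*$ with $t(\delta)\le\alpha$, and put $t_1=t(\delta_1)$. Since $t'=m$, Lemma 4 gives, for $\delta\le\delta_1$,
$$\hat S_\delta:=\mathbb E[S_{\delta_1}\mid\mathcal G_\delta]=S_\delta+U_\delta\,(t_1-t(\delta)).$$
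Doob's inequality gives $\mathbb E\sup(\hat S-t_1)^2\le4\operatorname{Var}S_{\delta_1}\le4\alpha$.

On $\Omega\cap\{T\le\alpha\}$ we have $\sigma\le\delta_1$ and $0\le t_1-T\le m_\sigma u_\sigma/2$. Hence
$$\begin{aligned}\hat S_\sigma-t_1&=\alpha-t_1-g_\sigma+U_\sigma(t_1-T)\\&\ge\tfrac12(\alpha-T)-g_\sigma-\tfrac12m_\sigma u_\sigma(\tfrac12-U_\sigma)_+ .\end{aligned}$$
Here $g_\sigma\le\sqrt\alpha$ by (9) and (10). If $U_\sigma<1/2$, then $m_\sigma<4K_\sigma\le4\alpha$. Also $(\frac12-U)_+\le\frac12(1-U)^2$. Thus
$$\big(m_\sigma u_\sigma(\tfrac12-U_\sigma)_+\big)^2\le\alpha\sup mu^2(1-U)^4 .$$
Lemma 4(a) now gives $\mathbb E[(\alpha-T)_+^2;\Omega]\le C\alpha$.

(ii) We have
$$\log^+(\alpha/T)\le\log2+\mathbf 1\{T<\alpha/2\}\log\alpha+\log^+(1/T).$$
By (i), $\Pr(\Omega,T<\alpha/2)\le C/\alpha$, which handles the middle term.

If $T\le y\le1/4$, then $\sigma\le T\le1/4$, so $g_\sigma=0$ and $S_\sigma=\alpha\ge1$. A flip must therefore have occurred while $t\le y$. The expected number of such flips is $\int m/u\le2y$. Thus $\Pr(\Omega,T\le y)\le2y$, which handles the last term.

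(iii) Order the records by increasing $q_i$. The $M_\delta$ are then partial sums of independent centered variables, with variance at most $t(\delta)$. Doob's inequality gives $\mathbb E\sup_{t(\delta)\le y}M_\delta^2\le4y$. Split according to $(j-1)\alpha<T\le j\alpha$. By Cauchy–Schwarz and (11),
$$\mathbb E[M^*;\Omega]\le\sum_{j\ge1}\sqrt{8j\alpha}\;\Pr(\Omega,\ T>(j-1)\alpha)^{1/2}\le C\sqrt\alpha .$$

(iv) Let $0<y\le1/4$. On $\{\sigma\le\delta_*\}$ define the stopping time
$$\sigma'=\min\{\tau,\ \sigma+y/(m_\sigma u_\sigma),\ \delta_*\}.$$
On $[\sigma,\sigma']$ we have $m\le m_\sigma$, and $u\ge u_\sigma/2$ by (6). Decompose $u_\sigma(S_{\sigma'}-S_\sigma)$ by Lemma 4(b). The drift part has absolute value at most $y\sup|U|$. The martingale part has second moment at most $2y$. So
$$\mathbb E[u_\sigma^2(S_{\sigma'}-S_\sigma)^2;\ \sigma\le\delta_*]\le Cy .$$
On $\Omega\cap\{\Lambda\le y\}$ we have $\sigma'=\tau$, and then $u_\sigma|S_{\sigma'}-S_\sigma|\ge1/3$ by (9). Hence $\Pr(\Omega,\Lambda\le y)\le Cy$, which proves (iv). ∎

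**Theorem 2.** *There is an absolute constant $C$ with the following property. Let the $X_i$ be independent Bernoulli$(q_i)$ variables with $q_i\in(0,1/2]$. Then for every $N$, every integer $1\le\alpha\le N$ and every $p\in[0,1]$,*
$$\mathcal I(p)\le L_\ell(p)+C+2\log\min\{\Gamma,(N/\Delta)^2\}.$$

*Proof.* **Choice of $Q$.** Put
$$w_0(\delta)=\frac{m(\delta)}{\pi\sqrt\alpha\,\big(1+(t(\delta)-\alpha)^2/\alpha\big)},\qquad c=\Big(1+\frac1{2\sqrt\alpha}\Big)^{-1},\qquad w(\delta)=c\,w_0(c\delta).$$
Since $t'=m$, we have $\int w\le1$. So there is a probability law $Q$ with
$$Q\ge\tfrac12Q_{\delta_*}+\tfrac12\int_0^{\delta_*}w(\delta)Q_\delta\,d\delta .$$
By (2), $e^{\ell(X)}=1+\int\nu J_\delta\,d\delta$. Together with (8), this gives $Q(B(X))e^{\ell(X)}\ge\frac12\mathbb E[\Xi_1+\Xi_2\mid X]$, where
$$\Xi_1=\frac{k_{\delta_*}(S_{\delta_*})}{J_{\delta_*}},\qquad\Xi_2=\int_0^{\delta_*}\nu J_\delta\,d\delta\cdot\int_0^{\delta_*}\frac{w\,k_\delta(S_\delta)}{J_\delta}\,d\delta .$$
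The function $\log^+(1/z)$ is convex and nonincreasing. By Lemma 3 and Jensen's inequality,
$$\mathcal I(p)-L_\ell(p)\le\log2+\mathbb E[\log^+(1/\Xi_1);\Omega^c]+\mathbb E[\log^+(1/\Xi_2);\Omega].\tag{12}$$

**The event $\Omega^c$.** Let $\imath=\log\frac{P_{XA_*}(X,A_*)}{P(X)Q_{\delta_*}(A_*)}$. By (7), $\Xi_1=e^{-\imath}$ on $\Omega^c$. We have
$$\mathbb E\imath=H(X)-H(Z(\delta_*))=1,\qquad\mathbb Ee^{-\imath}\le1.$$
Since $\log^+z\le z/e$, it follows that $\mathbb E\imath_+\le1+1/e$. This bounds the first expectation in (12).

**The event Ω.** Put $b=\sigma/(2\sqrt\alpha)$ and $r=\min(b,\tau-\sigma)$. Consider the window $[\sigma-b,\sigma+r]\subseteq[\sigma/2,\delta_*]$.

The function $t$ is nondecreasing and $t(\delta)/\delta$ is nonincreasing. So $|t(\delta)-T|\le T/(2\sqrt\alpha)$ on the window. Since $T\le\alpha\Theta$, on the window we have
$$t(\delta)\le2T,\qquad|t(\delta)-\alpha|\le\tfrac32\sqrt\alpha\,\Theta .\tag{13}$$

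The function $f_\delta(x)$ is continuous in δ, because the factor of record $i$ equals $1-q_i$ at $\delta=q_i$ for either value of $x_i$. Away from these points,
$$\frac{d}{d\delta}\log J_\delta=\frac{\alpha-t(\delta)-M_\delta}{\delta(1-\delta)} .$$
The window has length at most $\sigma/\sqrt\alpha$, and $\delta(1-\delta)\ge\sigma/4$ on it. By (13), the oscillation of $\log J_\delta$ over the window is at most
$$\omega=6\Theta+4M^*/\sqrt\alpha .$$

We bound the other factors in $\Xi_2$ as follows.

- On $[\sigma-b,\sigma]$ we have $\nu\ge m_\sigma u_\sigma$, because $1-\rho\ge u$.
- On $[\sigma,\sigma+r)$ we have $0\le\alpha-S_\delta\le2g_\sigma$ and $\lambda\le\lambda_\sigma$. Hence $k_\delta(S_\delta)\ge e^{-2}$.
- On $[\sigma,\sigma+r)$ we have $c\delta\in[\sigma-b,\sigma]$. Hence (13) and $c\ge2/3$ give $w\ge m_\sigma/(16\sqrt\alpha\,\Theta^2)$.

Restrict the first integral in $\Xi_2$ to $[\sigma-b,\sigma]$ and the second to $[\sigma,\sigma+r)$. This gives
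$$\Xi_2\ge\frac{e^{-2-\omega}}{16\Theta^2}\cdot\frac{m_\sigma b}{\sqrt\alpha}\cdot\min\{\Lambda,\ m_\sigma u_\sigma b\}.$$
Now $m_\sigma b=T/(2\sqrt\alpha\,\gamma_\sigma)$, and (10) gives $u_\sigma\ge1/(2\sqrt\alpha\,\Theta)$. Therefore
$$\Xi_2\ge\frac{e^{-2-\omega}}{16\Theta^2}\cdot\frac{T}{2\alpha\gamma_\sigma}\cdot\min\Big\{\Lambda,\ \frac{T}{4\alpha\Theta\gamma_\sigma}\Big\}.$$
Taking logarithms and applying Lemma 5 turns (12) into
$$\mathcal I(p)\le L_\ell(p)+C+2\,\mathbb E[\log\gamma_\sigma;\Omega].$$

**Bounding $\gamma_\sigma$.** By definition, $\gamma_\sigma\le\Gamma$. For the other bound, suppose $\Delta>0$. We have $\gamma_\sigma\le N/m_\sigma\le N$ and
$$\sum_iq_i-T=\sum_i(q_i-\sigma)_+\le m_\sigma/2 .$$
So $m_\sigma\ge\Delta$ on Ω unless $T>\alpha+\Delta/2$. By Lemma 5(i), this exception has probability at most $C\alpha/\Delta^2$. Hence
$$\mathbb E[\gamma_\sigma;\Omega]\le N/\Delta+CN\alpha/\Delta^2\le C(N/\Delta)^2 .$$
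Apply Jensen's inequality to the variable equal to $\gamma_\sigma$ on Ω and to 1 elsewhere. This gives $\mathbb E[\log\gamma_\sigma;\Omega]\le C+2\log(N/\Delta)$. ∎

### 3.4 Tightness for Dependent Memberships

A stopped walk also handles arbitrary dependence, provided each membership bit contains enough independent noise. In this case the truncated constant weight is nearly optimal.

**Theorem 3.** *Let $X=X'\oplus Z$, where $X'$ has any law and $Z$ is an independent vector of i.i.d. Bernoulli$(q)$ bits with $0<q<1/2$. Let $\alpha<N/2$ and $\beta=\Pr(|Z|<\alpha)$. Then for every $p$,*
$$-\log2\le\mathcal I(p)-L_{\ell_0}(p)\le\frac1e+\log\frac{N-\alpha+1}{N-2\alpha+1}+\beta N\log2 .$$

*Proof.* The lower bound is Lemma 1 with $\psi=\min(\ell_0,\eta)$ and $\kappa=1$.

For the upper bound, realize $Z$ as $Z(q)$ for the walk in which every coordinate flips at rate $1/u$ on $[0,q]$. Let θ be the first time its weight equals α, with $\theta=q$ if this never happens. Put $A=X\oplus Z(\theta)$. Then $X\in B(A)$ always.

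The weight reaches α with probability at least $1-\beta$. Given this event and θ, symmetry makes $Z(\theta)$ uniform on the sphere of radius α. By the strong Markov property, it is also conditionally independent of $A=X'\oplus Z(q)\oplus Z(\theta)$. Thus
$$H(X\mid A)=H(Z(\theta)\mid A)\ge(1-\beta)\log\tbinom N\alpha .$$

Let $Q$ be the law of $A$ and put $\zeta=Q(B(X))e^{\ell_0(X)}$. Since $A\in B(X)$, we have $\mathbb E\log(1/Q(B(X)))\le I(X;A)$. Consequently
$$\mathbb E\log(1/\zeta)\le\log V-(1-\beta)\log\tbinom N\alpha .$$
Also $\mathbb E\zeta=1$, so $\mathbb E\log^+(1/\zeta)\le\mathbb E\log(1/\zeta)+1/e$. A geometric series gives $V\le\binom N\alpha\frac{N-\alpha+1}{N-2\alpha+1}$. Lemma 3 completes the proof. ∎

The examples use the $L^1$ Berry–Esseen theorem [8]. It says that replacing a sum of independent Bernoulli variables by a Gaussian with the same mean and variance changes the expectation of any 1-Lipschitz function by at most $C$. We write $\varphi$ and Φ for the standard normal density and distribution function.

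**Example 1 (equal rates).** Sample each record independently at rate $q$. Fix $0<d<q<1/2$ and $0<p<1$, and let $\alpha=\lfloor dN\rfloor$. By Stirling's formula,
$$\ell_0(X)=N(h(q)-h(d))+\tfrac12\log N+(|X|-Nq)\log\tfrac{1-q}{q}+O(1).$$
Apply Theorem 3 with $X'=0$, noting that β is exponentially small. The Gaussian approximation of $\mathbb E\min(\ell_0,\eta)$ is uniform in η, so
$$\mathcal I(p)=(1-p)\Big[N(h(q)-h(d))+\tfrac12\log N\Big]-\sqrt{Nq(1-q)}\,\log\tfrac{1-q}{q}\;\varphi(\Phi^{-1}(p))+O(1).$$
The terms of order N and √N are those of [4]. The logarithmic term lies inside the remainder there. Since $\Gamma=1$, Theorem 1 attains this value up to a constant.

Take $q=0.1$, $d=0.05$ and a leakage of 0.05N bits. Here $h(q)-h(d)\approx0.1826$ bits. The optimal error probability tends to about $1-0.05/0.1826\approx0.726$, while (1) tends to about 0.186.

**Example 2 (two rates, threshold at blind guessing).** Let 4 divide N. Sample half the records at rate 0.4 and half at rate 0.1, independently, and take $\alpha=N/4$. Here $\Gamma=2$, so (3) determines $\mathcal I(p)$ up to an absolute constant.

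Restricting the integral defining $F$ to $[0.4,\,0.4+1/N]$ gives, for large N,
$$\ell(X)\ge(|X|-\alpha)_+\log\tfrac32-\log N-C.$$
Since $\operatorname{Var}|X|=0.165N$, for fixed $0<p<1/2$ we obtain
$$\mathcal I(p)\ge\sqrt{0.165N}\,\log\tfrac32\,\big[\varphi(0)-\varphi(\Phi^{-1}(p))\big]-O(\log N).$$

The earlier explicit bounds give only O(1) in this example.

- Inequality (1) and the bound of [9] are vacuous, because $H(X)\approx0.72N$ bits and $\log V\approx0.81N$ bits.
- List-decoding bounds [10] are vacuous, because the $V$ likeliest vectors have total probability tending to one.
- Small-ball bounds [11, 12] give at most $\log(1/P(B(0)))=\log2+o(1)$.
- The tilted information used in [4] has mean zero, so removing its upper tail leaves a nonpositive mean.

**Computing the Bound:** For a given $x$, $F(x)$ is a one-dimensional integral with at most $N+1$ smooth pieces. The variable $\min(\ell(X),\eta)$ lies in $[0,\eta]$, so its mean can be estimated by sampling membership vectors. Neither step involves the model.

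## 4 Related Work

### Membership Inference Attacks

Shokri et al. [1] and Nasr et al. [2] developed black-box and white-box attacks. Our attacker model and the question of tightness come from Jha et al. [3]. PAC privacy [12] converts a mutual information budget into a bound on attack success, using the best success probability available without observing the model.

### Extensions of Fano's Inequality

Duchi and Wainwright [9] proved a distance-based inequality that implies (1). Chen, Guntuboyina and Zhang [11] treat general priors through small-ball probabilities. Erokhin [5] solved exact recovery for a given prior, and Sakai [10] treats list decoding for a given prior. The lower bound in Theorem 3 is of this known list type, so the contribution of that theorem is its upper bound. Lemma 2 goes further by using the fact that the list is a Hamming ball.

### Lossy Compression

The function $\mathcal I(p)$ is the excess-distortion mutual information studied in [4]. Kostina [13] characterizes it exactly as an optimization over all distributions of guesses, extending [7]. In our setting that optimization has $2^N$ variables, and Theorems 1 and 2 solve it explicitly up to the gap in (3).

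For a fixed i.i.d. source, logarithmic terms are known for several neighboring problems. These include lossless coding with errors [14], fixed-length lossy coding [15], and coding under an almost-sure distortion constraint [16, 17]. The term in Example 1 is of the same kind. Tasci and Kostina [18] study the dispersion of fixed-length coding for non-identical components. Theorem 2 differs from these expansions in having one constant that is uniform over the source, the threshold and the error probability.

Several of our ingredients are classical:

- The function $\log(f_\delta/P)$ is the tilted information of the reverse water-filling solution at level δ, and $Q_\delta$ is the corresponding output law [6, 19].
- The functional $L_\psi$ is a dual form of the cutoff in [4].
- The differentiation in Lemma 2 is the Margulis–Russo formula [20].
- The walk is a continuous form of successive refinement [21], stopped in the manner of a Skorokhod embedding.

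To our knowledge, the mixture $F$, its normalization in Lemma 2, and the matching analysis of the stopped walk are new.

## 5 Applicability of the Lower Bound

The table lists the gap between the upper and lower bounds on $\mathcal I(p)$. Every entry holds for all $p$.

| Sampling scheme | Threshold | Gap in nats |
|---|---|---|
| Independent, equal rates | any | $C$ |
| Independent, largest rate shared by $\varepsilon N$ records | any | $C+2\log(1/\varepsilon)$ |
| Independent, $q_i\propto i^{-s}$ with $s>1$ | any | $C+2\log\frac{s}{s-1}$ |
| Independent, arbitrary rates | $\alpha\le\sum_iq_i-\varepsilon N$ | $C+4\log(1/\varepsilon)$ |
| Independent, arbitrary rates | any | $C+2\log N$ |
| Any law followed by Bernoulli$(q)$ noise | $\alpha\le N\min(1/3,\,q-\varepsilon)$, ε fixed | $1.76+o(1)$ |

The second row uses $\gamma\le N/m$. The third uses $\sum_{i>m}q_i\le q_{m+1}\big(1+\frac{m+1}{s-1}\big)$, which gives $\Gamma\le2s/(s-1)$. The last row is Theorem 3.

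These gaps also control success probabilities. Let $\mathcal E$ be the gap, and suppose our lower bound allows success probability $\bar s$ at leakage $I$. Then some channel with leakage at most $I+\mathcal E$ attains $\bar s$. Release its output with probability $I/(I+\mathcal E)$ and an erasure symbol otherwise. The resulting leakage is at most $I$. So the bound on success probability is optimal up to a factor of $1+\mathcal E/I$.

## 6 Conclusions and Future Work

Replacing the constant weight in the inequality of Jha et al. by an explicit mixture gives a nearly optimal bound for independently sampled training sets. In the first four settings of the table, no inequality based on the sampling law and the mutual information can improve on it by more than a bounded number of nats.

Some questions remain open. We have not computed the constant $C$. When Γ is unbounded and $\Delta=o(N)$, we prove only a gap of O(log N). For dependent laws outside Theorem 3, Theorem 1 is valid but we have not shown it to be tight. Finally, the channels that attain our bounds are abstract, and a particular training algorithm may be safer than its mutual information suggests.

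## Ethical and Broader Impact

The results limit what any attacker can achieve and do not provide an attack on deployed models. They concern the total number of errors, so they do not guarantee the privacy of any one record. Using them as a certificate requires a valid upper bound on the mutual information between the whole training set and everything the attacker sees.
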